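\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\bK}{\mathbf K}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Int}{int}

\title{Second-Order Analysis at Corners of Infinite Index\\ and a Converse to Mignot's Theorem}
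\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimization problems in $H^1_0$ whose unknown must take its values in a closed convex set $K\subset\R^n$.
The feasible set then has corners of infinite index.
When $K$ is an interval, a theorem of Mignot states that the projection onto the feasible set is directionally differentiable.
We determine all $K$, in all dimensions, for which this remains true: the Euclidean projection onto $K$ must be directionally differentiable, and $K$ must be locally a curved polyhedron with $C^{1,1}$-facets.
In particular, Mignot's theorem fails for every non-polyhedral cone, such as the semidefinite cone, even for smooth data.
For the admissible sets, and for submanifolds with corners, we compute the curvature term and obtain no-gap second-order conditions.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 49K40, 49J40, 90C31, 90C46, 52A20

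\section{Introduction}

Many variational problems restrict the values of a vector field at every point of its domain.
The prototype is the obstacle problem
\begin{equation}\label{eq:problem}
\begin{aligned}
\text{Minimize}\quad&\frac12\int_\Omega|\nabla u|^2\,dx-\langle f,u\rangle,\quad\text{where }u\in H:=H^1_0(\Omega,\R^n)\\
\text{subject to}\quad&u(x)\in K\ \text{ for almost all }x\in\Omega .
\end{aligned}
\end{equation}
Here $\Omega\subset\R^d$ is open and bounded, $f\in H^{-1}(\Omega,\R^n)$, and $K\subset\R^n$ is closed and convex.
We denote the feasible set by $\bK$ and the metric projection onto it by $P\colon H\to\bK$.
The solution of \eqref{eq:problem} is $P((-\Delta)^{-1}f)$.

For $n=1$, Mignot \cite{Mignot} proved that $P$ is directionally differentiable; see also \cite{Haraux}.
This property underlies the sensitivity analysis and the optimal control of \eqref{eq:problem}.
It is equivalent to the convergence, in the sense of Mosco, of the second-order difference quotients
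\begin{equation}\label{eq:Qt}
Q_t(v):=\begin{cases}-\frac2t\,(\mu,v)&\text{if }u+tv\in\bK,\\+\infty&\text{otherwise,}\end{cases}
\end{equation}
as $t\searrow0$, for all $u\in\bK$ and all normals $\mu$ to $\bK$ at $u$; see \cite{Do,CW20}.
The limit is the curvature term in no-gap second-order optimality conditions \cite{CW18}.
Mignot's proof rests on polyhedricity, for which we refer the reader to \cite{W19}.
For $n\ge2$, polyhedricity of $\bK$ was shown in \cite{W18} when $K$ is a polyhedron satisfying the linear independence constraint qualification.

In finite dimensions, Bergmann, Herzog, Ortiz L\'opez and Schiela \cite{BHOS} developed an invariant second-order theory for constraints with values in a submanifold with corners.
Their main tool is the adapted linearizing map, which straightens the set locally into its polyhedral tangent cone.
They ask how corners of infinite index should be treated in Banach manifolds, where equality constraints have since been studied in \cite{WS}.
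The set $\bK$, with one copy of $K$ for every point of $\Omega$, is a basic instance of this question.
It has no adapted linearizing maps in general.
Already for $K=\R_+$ and $\Omega=(0,1)$, the tangent cone at $u(x)=x(1-x)$ is all of $H$, although $u$ is not an interior point.

One may still hope to integrate the finite-dimensional curvature term of $K$, and nothing in finite dimensions suggests that corners should be needed for this.
The Euclidean projection $P_K$ is directionally differentiable for all semialgebraic sets, and for all sets which are locally $C^2$-diffeomorphic to convex cones, polyhedral or not \cite{BCS,BS}.
By dominated convergence, the same holds for pointwise constraints in $L^2$.

In this paper we show that the situation in $H^1$ is rigid.
Our main result, Theorem~\ref{thm:main}, applies to an arbitrary closed convex set $K\ni0$.
It states that \emph{$P$ is directionally differentiable if and only if $P_K$ is directionally differentiable and $K$ has Lipschitz corners}.
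The latter means that $K$ can be straightened near each point into a polyhedral cone, and that the unit normal is Lipschitz on each facet.
Thus a corner structure close to the one assumed in \cite{BHOS} is forced by the existence of a second-order expansion at infinite index.
In particular, $K$ must be locally described by finitely many inequalities of class $C^{1,1}$.
This excludes the second-order and semidefinite cones, unless they are polyhedral, as well as the $\ell^p$-balls with $1<p<2$.

A characterization in a similar spirit was obtained in \cite{BC} for sweeping processes over polyhedra.
As in the finite-dimensional examples \cite{Kruskal,Shapiro}, our counterexamples make the difference quotients behave differently along two sequences of step sizes.
The description of a singular set by the extension of Lipschitz vector fields is borrowed from the theory of Lipschitz stratifications \cite{Parusinski}.
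To construct such fields we use the selection theorem of \cite{FS}.

The paper is organized in the following way.
Lipschitz corners are introduced in Section~\ref{sec:corners} and characterized by vector fields in Section~\ref{sec:fields}.
Section~\ref{sec:necessity} proves their necessity.
The critical cone and the curvature term are studied in Sections~\ref{sec:critical} and~\ref{sec:curvature}.
Section~\ref{sec:main} contains the main result and the second-order optimality conditions.
Section~\ref{sec:manifold} extends these conditions to Sobolev maps into a submanifold with corners.

We equip $H$ with the inner product $(u,v)=\int_\Omega\nabla u:\nabla v\,dx$ and the norm $\|\cdot\|$, and we identify it with its dual.
Closed balls are written $B_r(\cdot)$, and $A^\circ$ is the polar cone of $A$.
Sobolev functions are identified with their quasi-continuous representatives, and ``q.e.'' means up to a set of capacity zero.
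Recall that a convergent sequence in $H$ has a subsequence which converges q.e.; see \cite[Sec.~6.4]{BS}.
The letter $C$ denotes varying constants.

\section{Sets with Lipschitz Corners}\label{sec:corners}

Unless stated otherwise, we work in the following setting.

\begin{assumption}\label{ass:main}
The set $\Omega\subset\R^d$, $d\ge1$, is non-empty, open and bounded.
The set $K\subset\R^n$ is closed and convex, contains $0$, and has non-empty interior.
\end{assumption}

The last requirement is no restriction, since $\R^n$ can be replaced by $\Span K$.

We write $T_K(q)$ for the tangent cone and $N_K(q)=T_K(q)^\circ$ for the normal cone.
A point $p\in\partial K$ is \emph{smooth} if $N_K(p)$ is a ray, whose unit generator we call $\nu(p)$.
It is \emph{regular} if it lies on a ball of positive radius contained in $K$.
Regular points are smooth.
They are dense in $\partial K$, because a boundary point nearest to an interior point is regular.
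Let $\cR$ be the closure of $\{(p,\nu(p)):p\text{ regular}\}$, and let $\cR(q)$ be its fibre over $q$.
Since $N_K$ has a closed graph, $\cR$ contains $(p,\nu(p))$ for every smooth point $p$.
Writing $K$ locally as an epigraph, we obtain from \cite[Thm.~25.6]{Roc}
\begin{equation}\label{eq:TR}
T_K(q)=\cR(q)^\circ\quad\text{for all }q\in K.
\end{equation}

\begin{definition}[Lipschitz corners]\label{def:corners}
We say that $K$ has Lipschitz corners if the following holds at every $q\in\partial K$.
\begin{enumerate}[label=(\roman*)]
\item The cone $T:=T_K(q)$ is polyhedral. We denote its facets by $F_1,\dots,F_\ell$ and call $\ell=\ell(q)$ the index of $q$.
\item There is a homeomorphism $R$ from an open ball $B$ about $0$ onto an open neighborhood $\cU$ of $q$ with $R(0)=q$ and $R(T\cap B)=K\cap\cU$, such that the Lipschitz constant of $R-\mathrm{id}$ on $B_r(0)$ tends to $0$ as $r\searrow0$.
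\item On each set $\Sigma_i:=R(F_i\cap B)$ there is a Lipschitz field of unit vectors $\nu_i(p)\in N_K(p)$.
\end{enumerate}
Interior points have index $0$.
\end{definition}

The inverse of $R$ is an adapted linearizing map in the sense of \cite{BHOS}, except that $C^2$-smoothness is replaced by strict differentiability at $q$.
The facet normals may be linearly dependent.
We shrink $B$ whenever convenient, so that $R$ is bi-Lipschitz, and we abbreviate $R(F\cap B)$ by $R(F)$.

\begin{lemma}\label{lem:normals}
Suppose that (i) and (ii) hold at $q$, and let $F$ be a face of $T$.
For $p$ in a dense subset of $R(F)$, the cone $T_K(p)$ contains a subspace of dimension $\dim F$, which tends to $\Span F$ as $p\to q$.
If (iii) holds as well, then $\nu_i(q)$ is the outer unit normal of $F_i$, and
\begin{equation}\label{eq:fibre}
\cR(p)=\{\nu_i(p):p\in\Sigma_i\}\quad\text{for all $p\in K$ near $q$.}
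\end{equation}
\end{lemma}
\begin{proof}
By Rademacher's theorem, $R|_F$ is differentiable at almost every relative interior point.
The range of the derivative is the required subspace.
For $F=F_i$ it follows that smooth points are dense in $\Sigma_i$ and that $\nu_i(q)\perp F_i$.
Every smooth point $p$ near $q$ lies in some $\Sigma_i$, and then $\nu(p)=\nu_i(p)$.
Taking closures gives \eqref{eq:fibre}.
\end{proof}

\begin{example}\label{ex:poly}
If $K$ is $C^{1,1}$-diffeomorphic to a polyhedral cone near each of its points, then it has Lipschitz corners.
This covers all polyhedra and all convex submanifolds with corners.
\end{example}

\begin{example}
A convex set with $C^1$-boundary has Lipschitz corners if and only if its boundary is locally of class $C^{1,1}$.
For $n\ge2$, the unit ball of $\ell^p$ therefore has Lipschitz corners precisely when $p=1$ or $p\ge2$.
\end{example}

\begin{example}
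A closed convex cone is its own tangent cone at the origin.
It has Lipschitz corners only if it is polyhedral.
\end{example}

\section{Adapted Vector Fields}\label{sec:fields}

In this section we replace the map $R$ by an infinitesimal object, which is easier to relate to Sobolev functions.

\begin{definition}
A Lipschitz vector field $X$ on an open set $\cU\subset\R^n$ is \emph{adapted} to $K$ if there is $\eps>0$ such that
\begin{equation}\label{eq:adapted}
\nu\cdot X(p)=0\quad\text{or}\quad\nu\cdot X(p)\le-\eps\qquad\text{for all }(p,\nu)\in\cR\text{ with }p\in\cU.
\end{equation}
We say that $K$ has the \emph{extension property} if, for all $q\in K$ and $e\in T_K(q)$, there is an adapted field near $q$ with $X(q)=e$.
\end{definition}

It suffices to check \eqref{eq:adapted} at regular points.
Adapted fields on $\cU$ form a convex cone, and they satisfy $X(p)\in T_K(p)$ by \eqref{eq:TR}.

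\begin{lemma}\label{lem:gap}
Let $A$ be a compact set of unit vectors such that $\sup\{\nu\cdot e:\nu\in A\setminus e^\perp\}<0$ for every $e\in A^\circ$.
Then $A^\circ$ is polyhedral.
\end{lemma}
\begin{proof}
For $e\in A^\circ$ put $A_e:=A\cap e^\perp$.
If $e'\in A_e^\circ$, then $e+\delta e'\in A^\circ$ for small $\delta>0$.
Hence $A_e$ inherits the hypothesis, and $e$ is a relative interior point of the face $A^\circ\cap A_e^\perp$.
By \cite[Thm.~19.1]{Roc} it remains to show that only finitely many sets $A_e$ occur.

We use induction on $\dim\Span A$, the case $A=\emptyset$ being trivial.
Apart from $A$ itself, all sets $A_e$ arise from unit vectors $e\in A^\circ\cap\Span A$, and then $\Span A_e$ has smaller dimension.
Every $e'\in A^\circ$ near such an $e$ satisfies $A_{e'}=(A_e)_{e'}$, which leaves finitely many possibilities.
Compactness of the unit sphere finishes the proof.
\end{proof}

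\begin{lemma}\label{lem:flow}
Let $X$ be adapted on $\cU$.
Then the set $Z$ of all $p\in\partial K\cap\cU$ such that $\nu\cdot X(p)=0$ for some $\nu\in\cR(p)$ is invariant under the forward flow of $X$.
\end{lemma}
\begin{proof}
Let $p(t)$ be a trajectory with $p(0)\in Z$.
It remains in $K$ by Nagumo's theorem.
Since it starts tangentially to a supporting hyperplane, $\rho(t):=\dist(p(t),\partial K)=O(t^2)$.
Let $p'\in\partial K$ be nearest to $p(t)$, and let $\nu\in\cR(p')$.
Then
\[
0\le\nu\cdot(p'-p(0))=t\,\nu\cdot X(p')+O(t^2),
\]
so \eqref{eq:adapted} forces $\nu\cdot X(p')=0$ for small $t>0$.
We have $\rho(s)\le\nu\cdot(p'-p(s))$, with equality at $s=t$.
The upper right derivative of $\rho$ at $t$ is thus at most $-\nu\cdot X(p(t))\le C\rho(t)$.
By Gronwall's lemma, $\rho(t)=0$ and $p(t)=p'\in Z$ for small $t$.
Since $Z$ is closed in $\cU$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:equiv}
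The set $K$ has Lipschitz corners if and only if it has the extension property.
\end{proposition}
\begin{proof}
Assume the extension property and let $q\in\partial K$.
By \eqref{eq:TR} and Lemma~\ref{lem:gap}, $T=T_K(q)$ is polyhedral.
Subdivide $\R^n$ into a simplicial fan in which $T$ is a union of cones.
Let $e_1,\dots,e_J$ generate its rays, and write $z=\sum_j\tau_j(z)e_j$ with the associated piecewise linear functions $\tau_j\ge0$.
If $z$ lies in a face of $T$, then so do all $e_j$ with $\tau_j(z)>0$.
For $e_j\in T$ choose an adapted field $X_j$ with $X_j(q)=e_j$, and otherwise put $X_j\equiv e_j$.
Define
\begin{equation}\label{eq:Lambda}
\Lambda(p,z):=\sum\nolimits_j\tau_j(z)X_j(p).
\end{equation}
Then $\Lambda(p,\cdot)-\mathrm{id}$ has Lipschitz constant $O(|p-q|)$, and $\Lambda(\cdot,z)$ has Lipschitz constant $O(|z|)$.
Let $R(z)$ be the value at time $1$ of the solution of $\dot p=\Lambda(p,z)$, $p(0)=q$.
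Gronwall's lemma shows that $R-\mathrm{id}$ has Lipschitz constant $O(r)$ on $B_r(0)$.
In particular, $R$ is a homeomorphism near $0$.

For $z\in\partial T$ the field $\Lambda(\cdot,z)$ is adapted, and $z=\Lambda(q,z)$ is orthogonal to an element of $\cR(q)$.
Lemma~\ref{lem:flow} gives $R(\partial T)\subset\partial K$.
Pick $0\ne\omega\in\Int T$.
Both $\partial T$ and, near $q$, $\partial K$ are Lipschitz graphs over $\omega^\perp$.
In these graph coordinates, $R|_{\partial T}$ is a translation plus a contraction, and hence an open map.
So for $z$ in a small ball $B$ we have $R(z)\in\partial K$ if and only if $z\in\partial T$.
The sets $B\cap\Int T$ and $B\setminus T$ are connected, and $R(\pm s\omega)=q\pm s\omega+O(s^2)$.
They are therefore mapped into $\Int K$ and $\R^n\setminus K$, respectively, which proves (ii).

For a facet $F_i$ choose $n-1$ linearly independent vectors $e_j\in F_i$.
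Let $\nu_i(p)$ be the unit vector which is orthogonal to the corresponding $X_j(p)$ and close to the outer normal of $F_i$.
It is Lipschitz in $p$.
By Lemma~\ref{lem:normals}, a dense set of points $p\in\Sigma_i$ are smooth, with $\nu(p)\cdot X_j(p)\to0$ as $p\to q$.
By \eqref{eq:adapted} these products vanish near $q$, and so $\nu(p)=\nu_i(p)$; the sign is fixed by $\nu(p)\cdot\omega<0$.
Since $N_K$ has a closed graph, (iii) follows.

Conversely, suppose that $K$ has Lipschitz corners, and let $e\in T=T_K(q)$.
If $e\in\Int T$, the constant field is adapted near $q$.
Otherwise consider the proper faces $F$ of $T$ which contain $e$, and put
\[
L_F(p):=\{z:\nu_i(p)\cdot z=0\text{ whenever }F\subset F_i\},\qquad p\in R(F).
\]
By Lemma~\ref{lem:normals} and semicontinuity, $\dim L_F(p)\ge\dim F$.
Equality holds at $q$ and therefore near $q$.
Hence the orthogonal projector onto $L_F(p)$ is Lipschitz in $p$.

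We define $X$ with $X(p)\in L_F(p)$ on $R(F)$ by induction on $\dim F$.
On the smallest face we project $e$.
Given $X$ on the faces of dimension less than $k$, we extend it to a Lipschitz field and project the extension onto $L_F$ on each face of dimension $k$.
This is consistent, because $L_{F\cap F'}\subset L_F$ on $R(F\cap F')$.
The result is Lipschitz on the union of the faces, because Hoffman's error bound gives $\dist(z,F\cap F')\le C|z-z'|$ for $z\in F$ and $z'\in F'$.
After a final extension, $X(q)=e$, and $\nu_i\cdot X$ vanishes on $\Sigma_i$ if $e\in F_i$ and is negative at $q$ otherwise.
By \eqref{eq:fibre}, $X$ is adapted near $q$.
\end{proof}

We record the local description which will be used later.

\begin{lemma}\label{lem:local}
Let $K$ have Lipschitz corners and let $q\in K$.
There are an open neighborhood $\cU$ of $q$, functions $g_1,\dots,g_{\ell(q)}\in C^{1,1}(\R^n)$, finitely many adapted fields $X_j$ on $\cU$, and locally Lipschitz functions $c_j\colon\cU\times\R^n\to[0,\infty)$, such that $K\cap\cU=\{p\in\cU:g_i(p)\le0\text{ for all }i\}$ and the following holds for $p\in K\cap\cU$.
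\begin{enumerate}[label=(\alph*)]
\item The gradients $\nabla g_i(p)$ with $g_i(p)=0$ are distinct. They form the set $\cR(p)$, which is the set of outer unit normals of the facets of $T_K(p)$.
\item $\dist(p,K\cap\cU\cap\{g_i=0\})\le C|g_i(p)|$ for all $i$.
\item If $\ell(p)=\ell(q)$, then $z=\sum_jc_j(p,z)X_j(p)$ for all $z\in T_K(p)$.
\end{enumerate}
The neighborhood $\cU$ can be taken arbitrarily small.
\end{lemma}
\begin{proof}
At an interior point, take for $X_j$ the coordinate vectors and their negatives.
Let $q\in\partial K$.
For $p,p'\in\Sigma_i$, convexity gives
\[
0\le\nu_i(p)\cdot(p-p')\le(\nu_i(p)-\nu_i(p'))\cdot(p-p')\le C|p-p'|^2 .
\]
By Whitney's extension theorem \cite[Ch.~VI]{Stein}, there is $g_i\in C^{1,1}(\R^n)$ with $g_i=0$ and $\nabla g_i=\nu_i$ on $\Sigma_i$.
The function $g_i\circ R$ vanishes on $F_i$.
Near $0$ it differs from $z\mapsto\nu_i(q)\cdot z$ by a function with an arbitrarily small Lipschitz constant.
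For $z\in T$, Hoffman's bound thus yields $g_i(R(z))\le-c\dist(z,F_i)$ with $c>0$.
For $z\notin T$ let $z'$ be the projection onto $T$.
Some facet $F_i\ni z'$ satisfies $\nu_i(q)\cdot(z-z')\ge c|z-z'|$, and hence $g_i(R(z))>0$.
This proves the description of $K\cap\cU$, the identity $\Sigma_i=K\cap\cU\cap\{g_i=0\}$, and (b).
Statement (a) follows from Lemma~\ref{lem:normals}, applied at $q$ and at $p$.

Take $\Lambda$ from \eqref{eq:Lambda}.
For $p\in K$ near $q$, $\Lambda(p,\cdot)$ is a bi-Lipschitz homeomorphism of $\R^n$ which maps $T$ into $T_K(p)$.
If $\ell(p)=\ell(q)$, then $p$ lies in every $\Sigma_i$.
By \eqref{eq:adapted} and continuity, $\Lambda(p,F_i)\subset\nu_i(p)^\perp$, so $\partial T$ is mapped into $\partial T_K(p)$.
Since $\Int T_K(p)$ is connected, $\Lambda(p,T)=T_K(p)$.
Thus (c) holds with $c_j(p,z):=\tau_j(\Lambda(p,\cdot)^{-1}z)$, where we keep only the indices with $e_j\in T$.
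\end{proof}

If the facet normals are linearly independent at every point, the $g_i$ can be completed to charts.
In that case, $K$ has Lipschitz corners precisely when it is a submanifold with corners of class $C^{1,1}$.

\section{Necessity of Corners}\label{sec:necessity}

We call $P$ \emph{weakly directionally differentiable} if its one-sided difference quotients converge weakly, at every point and in every direction.
Let $\mu$ be normal to $\bK$ at $u$, so that $P(u+\mu)=u$.
Expanding the square shows that
\begin{equation}\label{eq:prox}
w_t:=\frac{P(u+\mu+tv)-u}{t}\quad\text{is the minimizer of}\quad w\mapsto\|w-v\|^2+Q_t(w).
\end{equation}

The next lemma is the core of the argument.
A constraint with a tiny slack is invisible in the limit $t\searrow0$, but it acts like an active constraint while $t$ is larger than the slack.
If such constraints can obstruct a direction, we let infinitely many obstructions accumulate, each acting on its own range of $t$.

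\begin{lemma}\label{lem:pin}
Suppose that $P$ is weakly directionally differentiable.
Let $q\in K$, $e\in T_K(q)$, $\eta>0$ and $l\ge2$.
Then there is $\eps>0$ with the following property.
Whenever $y_i=(p_i,z_i)$, $i=1,\dots,l$, are distinct points of $B_\eps((q,e))$ with $p_i$ regular, there are $x_i\in B_\eta(e)$ such that, for all $i$ and $j$,
\begin{gather}
|x_i-x_j|\le\eps^{-1}|y_i-y_j|,\label{eq:pinA}\\
\nu(p_i)\cdot x_i\le0,\quad\text{with equality if }\nu(p_i)\cdot z_i=0.\label{eq:pinB}
\end{gather}
\end{lemma}
\begin{proof}
Assume that for every $\eps>0$ there is a family $(y_i)$ for which no such $(x_i)$ exists.
By compactness, there is still none if \eqref{eq:pinB} is required only up to an error $\alpha\in(0,1]$, which depends on the family.
We call $i$ a \emph{contact index} if $\nu(p_i)\cdot z_i=0$.

A volume estimate on the sphere yields a unit vector $\varpi\in\R^{2n}$ with $|y_i-y_j|\le c\,|\varpi\cdot(y_i-y_j)|$ for all $i,j$, where $c$ depends only on $l$ and $n$.
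Ordering the family by $\varpi\cdot y_i$, we obtain
\begin{equation}\label{eq:order}
|y_{h+1}-y_h|\le c\,|y_i-y_j|\quad\text{for }i\le h<j.
\end{equation}

After a translation, $\Omega$ contains a cube $[-a,a]^d$.
Let $\zeta\in C_c^\infty(\Omega,[0,1])$ equal $1$ on this cube.
For $w\in H$, let $\bar w(s)$ be the average of $w(s,\cdot)$ against a fixed smooth probability density with compact support in $(-a,a)^{d-1}$; for $d=1$ put $\bar w=w$.
The map $w\mapsto\bar w$ is bounded into $H^1((-a,a),\R^n)$, and $\bar w$ has values in $K$ if $w\in\bK$.
Fix $\gamma>0$ such that $\|w\|\le2\gamma$ implies $|\bar w(0)|\le\eta/2$.

\emph{Step 1: the data.}
For $k\ge k_0$, with $k_0$ large, we make the following choices in the order listed.
\begin{enumerate}[label=(\arabic*)]
\item Take $0<\eps_k\le\min\{4^{-k},r_{k-1}^3\}$, where $r_{k_0-1}:=1$. Take a corresponding family $y_i^k=(p_i^k,z_i^k)$, with tolerance $\alpha_k$, normals $\nu_i^k$ and set of contact indices $I_k$.
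\item Define the nodes of the $k$-th block by $s_1^k:=2^{-k}$ and $s_{i+1}^k:=s_i^k+|y_{i+1}^k-y_i^k|^2/\eps_k$.
\item Take $b_k>0$ such that $p_i^k+tz_i^k-b_kt^2\nu_i^k\in K$ for $i\in I_k$ and small $t>0$. This is possible because $p_i^k$ is regular.
\item Take $m_k\in(0,\eps_k]$ with $2l\,b_km_k\le2^{-k}\gamma^2$, and put $t_k:=\alpha_km_k/k$.
\item For $i\in I_k$ put $\tilde p_i^k:=p_i^k$. For $i\notin I_k$ take $\tilde p_i^k\in\Int K$ such that $|\tilde p_i^k-p_i^k|$ is at most $\alpha_kt_k$ and at most $\min_{h\ne j}|y_h^k-y_j^k|$.
\item Take $r_k\in(0,\eps_k]$ as small as required in Step~3.
\end{enumerate}
The $k$-th block has length at most $4l\eps_k$.
Hence all blocks lie in $(0,a)$, and the gap between blocks $k+1$ and $k$ is at least $2^{-k-2}$.

Let $(U,V)$ be the piecewise linear function with values $(\tilde p_i^k,z_i^k)$ at the nodes.
We extend it by $(q,e)$ for $s\le0$ and by a constant beyond the largest node.
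Block $k$ and the gap to its left each contribute $O(\eps_k)$ to the Dirichlet integral, so that
\begin{equation}\label{eq:energy}
\int_0^{s_l^k}|U'|^2+|V'|^2\,ds\le C\eps_k .
\end{equation}
Regarding $U$ and $V$ as functions of the first coordinate, put $u:=\zeta U\in\bK$ and $v:=\zeta V\in H$.
Define $\mu\in H$ by
\[
(\mu,w):=\sum_{k\ge k_0}m_k\sum_{i\in I_k}\nu_i^k\cdot\bar w(s_i^k).
\]
Then $\mu$ is normal to $\bK$ at $u$, and $Q_t(w)$, when finite, is a sum of non-negative terms.
Comparison with $w=0$ in \eqref{eq:prox} gives $\|w_t-v\|^2+Q_t(w_t)\le\|v\|^2$.

\emph{Step 2: the step sizes $t_k$.}
The functions $\bar w_t$ are uniformly H\"older continuous with exponent $1/2$.
Put $x_i:=\bar w_{t_k}(s_i^k)$.
By \eqref{eq:order},
\[
|x_i-x_j|\le C|s_i^k-s_j^k|^{1/2}\le C\eps_k^{-1/2}|y_i^k-y_j^k|,
\]
which implies \eqref{eq:pinA} for large $k$.
From $\tilde p_i^k+t_kx_i\in K$ we get $\nu_i^k\cdot x_i\le\alpha_k$.
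For $i\in I_k$ and large $k$, the bound on $Q_{t_k}(w_{t_k})$ gives
\[
0\le-\nu_i^k\cdot x_i\le\frac{t_k}{2m_k}\|v\|^2\le\alpha_k .
\]
So \eqref{eq:pinB} holds up to $\alpha_k$, and some $x_i$ must lie outside $B_\eta(e)$.
Since $s_i^k\to0$,
\begin{equation}\label{eq:bad}
\liminf_{k\to\infty}|\bar w_{t_k}(0)-e|\ge\eta.
\end{equation}

\emph{Step 3: the step sizes $r_k$.}
Choose $e(r)$ with $q+re(r)\in K$ and $e(r)\to e$ as $r\searrow0$.
Let $W_k$ be piecewise linear with the same nodes as $V$, constant beyond the largest node, and given by
\[
W_k(s_i^j)=z_i^j-r_kb_j\nu_i^j\quad\text{for }j\le k,\qquad
W_k=e(r_k)+\frac{q-U}{r_k}\quad\text{on }(-\infty,s_l^{k+1}].
\]
If $r_k$ is small, then $U+r_kW_k$ lies in $K$ at all nodes, by (3) and (5).
By convexity, $u+r_k\zeta W_k\in\bK$.

The difference $W_k-V$ is the sum of two piecewise linear functions.
The first has the values $-r_kb_j\nu_i^j$ at the nodes of the blocks $j\le k$, and it equals $e(r_k)-e$ on $(-\infty,s_l^{k+1}]$.
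Its $H^1$-norm on bounded intervals tends to $0$ with $r_k$, uniformly with respect to all later choices.
The second vanishes on the blocks $j\le k$ and equals $e-V+(q-U)/r_k$ on $(-\infty,s_l^{k+1}]$.
By \eqref{eq:energy}, its Dirichlet integral is $O(\eps_{k+1}/r_k^2)=O(r_k)$.
We can therefore fix $r_k$ in (6) such that $\|\zeta W_k-v\|\le1/k$.
Moreover,
\[
Q_{r_k}(\zeta W_k)\le\sum_{j\le k}2l\,b_jm_j+\frac{C}{r_k}\sum_{j>k}m_j\le\gamma^2+O(r_k^2).
\]
By \eqref{eq:prox}, $\|w_{r_k}-v\|\le2\gamma$ for large $k$, and thus $|\bar w_{r_k}(0)-e|\le\eta/2$.
In view of \eqref{eq:bad}, $w_t$ has no weak limit, which is a contradiction.
\end{proof}

To pass from finite families to vector fields, we use the following finiteness principle \cite[Thm.~1.1]{FS}.
\emph{Let $\Phi$ assign a non-empty compact convex subset of $\R^n$ to each point of a metric space.
If the restriction of $\Phi$ to every set of at most $2^n$ points has a selection with Lipschitz constant $L$, then $\Phi$ has a Lipschitz selection.}

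\begin{proposition}\label{prop:necessity}
If $P$ is weakly directionally differentiable, then $K$ has Lipschitz corners and $P_K$ is directionally differentiable.
\end{proposition}
\begin{proof}
We verify the extension property.
Fix $q\in\partial K$ and $e\in T_K(q)$, and put
\[
A_\eps:=\{p\text{ regular}:|p-q|<\eps,\ |\nu(p)\cdot e|<\eps\}.
\]
Since $K$ has interior points, there is $\omega\in\R^n$ with $\nu(p)\cdot\omega\ge1$ for all regular $p$ near $q$.

We claim that for all $l\ge1$ and $\eta>0$ there are $\eps,L>0$ such that $p\mapsto\nu(p)^\perp\cap B_\eta(e)$ has an $L$-Lipschitz selection on every set of at most $l$ points of $A_\eps$.
For $l=1$ take $\eps=\eta$.
Let $l\ge2$, put $\eta':=\eta/(1+2|\omega|)$, and let $\eps'$ be given by Lemma~\ref{lem:pin} for $\eta'$ and $l$.
Apply the claim for $l-1$ and the radius $\eps'/2$.
We may assume that the resulting $\eps$ is at most $\min\{\eta',\eps'/2\}$, and so small that $\nu\cdot\omega\ge1$ on $A_\eps$.

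Let $p_1,\dots,p_l\in A_\eps$ be distinct, with normals $\nu_i$.
For each $j$ there is a Lipschitz family $z_i\in\nu_i^\perp\cap B_{\eps'/2}(e)$, $i\ne j$.
We assign to $p_j$ the value at its nearest neighbor, which at most doubles the Lipschitz constant.
Lemma~\ref{lem:pin} then provides $x_i^{(j)}\in B_{\eta'}(e)$, Lipschitz with respect to $p_i$ with a constant independent of the points, such that
\[
\nu_i\cdot x_i^{(j)}=0\quad\text{for }i\ne j,\qquad
\beta_j:=-\frac{\nu_j\cdot x_j^{(j)}}{\nu_j\cdot\omega}\in[0,2\eta'].
\]
If some $\beta_j$ vanishes, we are done.
Otherwise put
\[
\beta:=\Big(\sum_j\beta_j^{-1}\Big)^{-1}\le2\eta',\qquad
x_i:=\sum_j\frac{\beta}{\beta_j}\,x_i^{(j)}+\beta\,\omega .
\]
This is a convex combination followed by a translation, so the Lipschitz constant does not increase.
Moreover, $\nu_i\cdot x_i=0$ and $|x_i-e|\le\eta$.
The claim is proved.

Let $\mathcal X$ be the linear space of all Lipschitz fields $X$ on $\R^n$ such that $\nu\cdot X=0$ on $A_\eps$ for some $\eps>0$.
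The finiteness principle, followed by a Lipschitz extension with values in $B_\eta(e)$, shows that the subspace $\{X(q):X\in\mathcal X\}$ meets $B_\eta(e)$ for every $\eta>0$.
Hence there is $X\in\mathcal X$ with $X(q)=e$.
Let $\eps$ belong to $X$.
Regular points $p$ close to $q$ satisfy $\nu(p)\cdot e<\eps$, because $e\in T_K(q)$.
So either $p\in A_\eps$, or $\nu(p)\cdot e\le-\eps$ and hence $\nu(p)\cdot X(p)\le-\eps/2$.
Thus $X$ is adapted near $q$, and Proposition~\ref{prop:equiv} applies.

Finally, let $\zeta$ minimize the Dirichlet integral among all functions in $H^1_0(\Omega)$ which are at least $1$ on a fixed ball $B\Subset\Omega$.
Then $0\le\zeta\le1$, $\zeta=1$ on $B$, and $(\zeta,\varphi)\le0$ whenever $\varphi\le0$ on $B$.
For $y\in\R^n$ and $w\in\bK$ we may take $\varphi=(y-P_Ky)\cdot(w-\zeta P_Ky)$.
This shows $P(\zeta y)=\zeta P_Ky$, so $P_K$ is directionally differentiable.
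\end{proof}

For cones, the failure of differentiability is not caused by rough data.

\begin{proposition}\label{prop:smooth}
Let $K$ be a cone which is not polyhedral.
Then there are $f,h\in C_c^\infty(\Omega,\R^n)$ such that the solution map of \eqref{eq:problem} has no weak directional derivative at $f$ in the direction $h$.
\end{proposition}
\begin{proof}
Take $q=0$.
Consider the variant of the conclusion of Lemma~\ref{lem:pin} in which the $p_i$ are arbitrary regular points, all $z_i$ equal one vector of $B_\eps(e)$, and all $x_i$ are required to coincide.
Suppose that it holds for all $e$, $\eta$ and $l$.
Then the induction in the previous proof works with constant families.
With $l=n$, it shows that the span of the regular normals with $|\nu\cdot e|<\eps$ is orthogonal to a vector of $B_\eta(e)$ when $\eps$ is small.
This span is eventually independent of $\eps$, so it is orthogonal to $e$.
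Lemma~\ref{lem:gap}, applied to $\cR(0)$, would make $K$ polyhedral.

Hence the variant fails for some $e$, $\eta$ and $l$.
We repeat the construction in Lemma~\ref{lem:pin} with three changes.
First, we choose $\alpha_k$ such that the variant is unsolvable with tolerance $2\alpha_k$, and we space the nodes of block $k$ at distance $\alpha_k^2\eps_k$.
Step~2 then gives $|x_i-x_1|=o(\alpha_k)$, and hence $x_1\notin B_\eta(e)$.

Second, we interpolate with a smooth partition of unity.
Its members equal $1$ near one node, and their slopes are bounded by a fixed multiple of the reciprocal gaps.
Between blocks $k+1$ and $k$, the transition takes place in $(\frac342^{-k},2^{-k})$.
In the definitions of $\mu$ and $x_i$, we replace evaluation at a node by the average against a smooth probability density.
It is supported within distance $\alpha_k^2\eps_k$ of the node, where the interpolants are constant.

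Third, before choosing $b_k$ we multiply the points $p_i^k$ by a small positive factor.
This changes neither their regularity nor their normals.
If this factor, $m_k$ and $|\tilde p_i^k-p_i^k|$ are small enough, then \eqref{eq:energy} holds, and block $k$ contributes at most $2^{-k}$ to the $C^k$-norms of $U$ and of $-\Delta\mu$.

Step~3 is unchanged.
So $f:=-\Delta(u+\mu)\in C_c^\infty(\Omega,\R^n)$ is a point where some weak directional derivative fails to exist.
The directions in which a Lipschitz map into $H$ has such a derivative form a closed set, and $C_c^\infty$ is dense in $H^{-1}$.
\end{proof}

\section{The Critical Cone}\label{sec:critical}

We turn to the sufficiency of corners.
With Section~\ref{sec:manifold} in mind, this section and the next also admit some non-convex sets.

\begin{assumption}\label{ass:two}
One of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item $K$ satisfies Assumption~\ref{ass:main} and has Lipschitz corners, and $P_K$ is directionally differentiable.
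\item $K$ is a compact $C^\infty$-submanifold with corners of $\R^n$ of dimension $n$.
\end{enumerate}
Moreover, $u\in H^1(\Omega,\R^n)$ has values in $K$, $m$ is a non-negative Radon measure on $\Omega$ which vanishes on sets of capacity zero, and $\xi$ is a bounded Borel field with $\xi\in N_K(u)$ $m$-a.e.
\end{assumption}

In case (B) we let $\cR(p)$ be the set of facet normals of $T_K(p)$.
The conclusions of Lemma~\ref{lem:local} then hold as well.
Indeed, take for $g_i$ the signed distances to the local boundary hypersurfaces and complete them to a chart.
For $X_j$ take the fields $-\partial/\partial g_i$ and the remaining coordinate fields with both signs.
In both cases there is a smooth field $Y$ with $Y(p)\in\Int T_K(p)$ on $K$.

We define the critical cone as
\[
\bC:=\{v\in H:v\in T_K(u)\text{ q.e. and }\xi\cdot v=0\ m\text{-a.e.}\}.
\]

\begin{definition}
Let $v\in\bC$ be bounded.
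Let $E\subset\Omega$ be a compact set such that $u|_E$ and $v|_E$ are continuous, and $u\in K$, $v\in T_K(u)$ everywhere on $E$.
If $\theta\in H^1(\Omega)$ satisfies $0\le\theta\le1$ and vanishes q.e.\ outside $E$, we call $\theta v$ a direction \emph{localized} on $E$.
\end{definition}

\begin{lemma}\label{lem:localize}
Every $v\in\bC$ is the limit in $H$ of localized directions of the form $\theta_kv$, with Borel functions $0\le\theta_k\le1$.
\end{lemma}
\begin{proof}
Take $0\le\varphi_k\in C_c^\infty(\Omega)$ with $\varphi_k\to|v|$ in $H^1_0(\Omega)$.
The pointwise projection $v\min\{1,\varphi_k/|v|\}$ is a Lipschitz function of $(v,\varphi_k)$, so it converges weakly to $v$.
By Mazur's lemma we may therefore assume that $v$ is bounded and has compact support.

Let $\zeta\in C_c^\infty(\Omega,[0,1])$ equal $1$ on this support.
There are open sets $O_k$ with capacities tending to $0$, off which $u$ and $v$ are continuous and satisfy the pointwise conditions.
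Let $\rho_k$ be their capacitary potentials.
Then $\zeta(1-\rho_k)v$ is localized on $\supp\zeta\setminus O_k$ and converges to $v$.
\end{proof}

Let $\bD_E$ be the convex cone of all bounded $w\in\bC$ which vanish q.e.\ outside $E$ and satisfy, for some $L>0$,
\begin{equation}\label{eq:uniform}
\dist\big(w(x),T_K(p)\big)\le L\,|u(x)-p|\quad\text{for all $p\in K$ and q.e.\ }x\in\Omega.
\end{equation}
Such directions also respect the constraints which are nearly active.
The next result takes the place of polyhedricity.

\begin{proposition}\label{prop:density}
Every direction $\theta v$ localized on $E$ lies in the closure of $\bD_E$ in $H\cap L^\infty$.
\end{proposition}
\begin{proof}
We use induction on $\bar\ell:=\max_E\ell(u)$, which is finite because $u(E)$ is compact.
We put $\bar\ell=-1$ in the trivial case $E=\emptyset$.
Cover $u(E)$ by neighborhoods from Lemma~\ref{lem:local} centered at points of $u(E)$, and multiply $\theta$ by a subordinate partition of unity, composed with $u$.
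This reduces the claim to the case $u(E)\subset\cU$, where $\cU$ belongs to a point $q$ with $\ell(q)\le\bar\ell$.
By cutting off away from $u(E)$ and $(u,v)(E)$, we may assume that $X_j$ and $c_j$ are bounded and globally Lipschitz.
Let $\eps$ be a common constant for the $X_j$ in \eqref{eq:adapted}, and put
\[
\varrho:=\Big|v-\sum_jc_j(u,v)X_j(u)\Big|,\qquad
\hat v:=\sum_j\big(c_j(u,v)-\varrho/\eps\big)_+X_j(u).
\]
Both functions lie in $H^1\cap L^\infty$, and $|v-\hat v|\le C\varrho$.

On $E$, the function $\hat v$ satisfies \eqref{eq:uniform}.
For $p$ near $u(E)$ this follows from $X_j(p)\in T_K(p)$, and for other $p$ from boundedness.
Next, let $x\in E$, and let $\nu\in\cR(u(x))$ be orthogonal to $v(x)$.
Then $\sum_jc_j|\nu\cdot X_j|\le\varrho$ at $x$.
Every $j$ with $\nu\cdot X_j\ne0$ therefore has $c_j\le\varrho/\eps$, and so $\nu\cdot\hat v(x)=0$.
For $m$-a.e.\ $x\in E$, the vector $\xi(x)$ is a non-negative combination of such $\nu$.
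Hence $\xi\cdot\hat v=0$ holds $m$-a.e.\ on $E$.

For $\delta>0$ put $\chi_\delta:=\min\{1,(\varrho/\delta-1)_+\}$ and decompose
\[
\theta v=\theta(1-\chi_\delta)\hat v+\theta\chi_\delta v+\theta(1-\chi_\delta)(v-\hat v).
\]
The first term lies in $\bD_E$.
The second is localized on the compact set $E\cap\{\varrho\ge\delta\}$.
There $\ell(u)<\ell(q)$, by Lemma~\ref{lem:local}(a) and (c), so the induction hypothesis applies.
The third term is bounded by $C\delta$.
Its gradient vanishes a.e.\ outside $\{0<\varrho\le2\delta\}$.
It is dominated by a fixed $L^2$-function, because $|v-\hat v|\,|\nabla\chi_\delta|\le C|\nabla\varrho|$.
Thus the third term tends to $0$ in $H\cap L^\infty$ as $\delta\searrow0$.
\end{proof}

\section{The Curvature Term}\label{sec:curvature}

We first work at a single point $p\in K$.
Let $g_i$ be the constraints active at $p$ in a local description.
Write $\nu_i=\nabla g_i(p)$ and $F_i=T_K(p)\cap\nu_i^\perp$, and put
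\[
a_{i,t}(z):=\frac2{t^2}\big(g_i(p+tz)-t\,\nu_i\cdot z\big).
\]
Since $g_i\in C^{1,1}$, we have $|\nabla a_{i,t}(z)|\le C|z|$ uniformly in $t$.

\begin{lemma}\label{lem:ai}
For $z\in F_i$, the limit $a_i(z):=\lim_{t\searrow0}a_{i,t}(z)$ exists and does not depend on the local description.
In case (A) it is non-negative.
\end{lemma}
\begin{proof}
By equicontinuity we may assume that $z$ is a relative interior point of $F_i$.
For $z'$ near $z$ and small $t$, the inclusion $p+tz'\in K$ is equivalent to $-\frac2t\nu_i\cdot z'\ge a_{i,t}(z')$.
Consider the functions of $z'$ which equal $-\frac2t\nu_i\cdot z'$ if $p+tz'\in K$, and $+\infty$ otherwise.
Again by equicontinuity, their lower and upper epi-limits at $z$ are $\liminf a_{i,t}(z)$ and $\limsup a_{i,t}(z)$.
These numbers therefore depend only on $K$.

In case (A) the functions just considered are non-negative.
Their epi-convergence is equivalent to the directional differentiability of $P_K$ at $p+\nu_i$; see \cite[Sec.~13.G]{RW} or \cite[Thm.~4.1]{CW20}.
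In case (B) the limit is $g_i''(p)[z,z]$.
\end{proof}

For $\xi\in N_K(p)$ and $z\in T_K(p)\cap\xi^\perp$ we define
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa(p,\xi;z)&:=\max\Big\{\sum\nolimits_i\lambda_ia_i(z):\lambda_i\ge0,\ \sum\nolimits_i\lambda_i\nu_i=\xi\Big\}\\
&\phantom{:}=\inf\{-\xi\cdot w:\nu_i\cdot w+a_i(z)<0\text{ for all }i\},
\end{aligned}
\end{equation}
where $i$ runs over the facets containing $z$.
The equality is linear programming duality.
The first expression shows that $\kappa$ is continuous and homogeneous of degree two in $z$.
Pairing with $Y(p)$ bounds the $\lambda_i$, so $|\kappa|\le C|\xi||z|^2$ for $p$ in a compact set.
In the second expression $w$ can be restricted to $\mathbb Q^n$, so $\kappa$ is a Borel function.
Summing the inequalities $\lambda_ig_i(p+t_kz_k)\le0$ gives
\begin{equation}\label{eq:pointwise}
\liminf_{k\to\infty}\,-\frac2{t_k}\,\xi\cdot z_k\ge\kappa(p,\xi;z)\quad\text{if }t_k\searrow0,\ z_k\to z,\ p+t_kz_k\in K.
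\end{equation}

We now show that this pointwise bound can be attained by Sobolev functions.

\begin{proposition}\label{prop:recovery}
Let $v$ be a localized direction.
For small $t>0$ there are $v_t\in H$, supported in a fixed compact subset of $\Omega$, such that $u+tv_t\in K$ a.e., $v_t\to v$ in $H\cap L^\infty$, and
\[
\limsup_{t\searrow0}\,-\frac2t\int_\Omega\xi\cdot v_t\,dm\le\int_\Omega\kappa(u,\xi;v)\,dm .
\]
\end{proposition}
\begin{proof}
Let $v$ be localized on $E$.
By Proposition~\ref{prop:density}, dominated convergence and a diagonal argument, it suffices to treat $v\in\bD_E$.
For the same reason we may allow arbitrarily small errors in the limit.

Let $Z$ be a compact neighborhood of $u(E)$ in $K$.
Cover $Z$ by finitely many sets $\{\chi=1\}$, where $\chi\in C_c^\infty(\cU,[0,1])$ and $\cU$ is as in Lemma~\ref{lem:local}.
We enumerate all resulting pairs of a cut-off function and a constraint as $(\chi_i,g_i)$.
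Taking the sets $\cU$ small, and rescaling and cutting off $Y$, we may assume that $Y$ has compact support and that $\nabla g_i\cdot Y\le-2$ on $\supp\chi_i$.

Suppose that $u(x)\in\supp\chi_i$.
Lemma~\ref{lem:local}(b) gives $p\in K$ with $|p-u(x)|\le C|g_i(u(x))|$ such that $\nabla g_i(p)$ is a unit normal at $p$.
By \eqref{eq:uniform}, $\nabla g_i(u)\cdot v\le C|g_i(u)|$ at $x$.
Hence there is $M>0$ with
\begin{equation}\label{eq:radial}
Mg_i(u)+\nabla g_i(u)\cdot v\le g_i(u)\le0\quad\text{q.e.\ on }\{u\in\supp\chi_i\}.
\end{equation}

\emph{Step 1: the second-order term.}
Fix $\eps>0$ and put $\sigma:=m+(|\nabla u|^2+|\nabla v|^2)\,dx$.
We set $\xi=0$ on the $m$-null set where $\xi\notin N_K(u)\cap v^\perp$.
Call $w\in\mathbb Q^n$ \emph{good} at $x$ if it is admissible in the infimum \eqref{eq:kappa} for $(u(x),\xi(x);v(x))$ and attains it up to $\eps$.
Up to a $\sigma$-null set, $E$ is a countable disjoint union of Borel sets, on each of which one vector is good.
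Take compact subsets of finitely many of them whose union $E'$ satisfies $\sigma(E\setminus E')<\eps/2$.

Extend these vectors by smooth cut-off functions to small disjoint neighborhoods of the compact sets.
Multiply the sum by a smooth function of $u$ with values in $[0,1]$, which equals $1$ on $u(E)$ and $0$ on $K\setminus Z$.
We obtain $\psi\in H\cap L^\infty$ which is good at every point of $E'$.
If the neighborhoods are small enough, its support lies in a fixed compact set, and
\begin{equation}\label{eq:N}
\int_N(1+|\psi|)\,d\sigma\le\eps,\qquad\text{where }N:=(E\cup\supp\psi)\setminus E'.
\end{equation}

\emph{Step 2: restoring feasibility.}
Define
\begin{gather*}
y_t:=u+tv+\tfrac{t^2}2\psi,\qquad b_{i,t}:=g_i(y_t)-(1-Mt)g_i(u),\\
\beta_t:=\sum\nolimits_i\chi_i(u)\,(b_{i,t})_+,\qquad u_t:=y_t+\beta_tY(u).
\end{gather*}
Let $t$ be so small that $Mt\le1$ and $t|\psi|\le1$.
From \eqref{eq:radial} and the Lipschitz continuity of $\nabla g_i$ we obtain
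\begin{equation}\label{eq:beta}
0\le\beta_t\le C(1+|\psi|)\,t^2,\qquad|\nabla\beta_t|\le Ct\,\big(|\nabla u|+|\nabla v|+t|\nabla\psi|\big),
\end{equation}
where $C$ does not depend on $\psi$.
Where $v=\psi=0$, we have $\beta_t=0$ and $u_t=u$.
At all other points $u\in Z$, so one of the cut-off functions equals $1$ at $u$.
For small $t$, the point $u_t$ lies in the corresponding set $\cU$, and each of its constraints satisfies
\[
g_i(u_t)\le g_i(y_t)-\beta_t\le b_{i,t}-\beta_t\le0 .
\]
Hence $u_t\in K$.

\emph{Step 3: passage to the limit.}
Consider q.e.\ $x\in E'$ and an index with $\chi_i(u(x))>0$.
Then $b_{i,t}/t$ tends to the left-hand side of \eqref{eq:radial}.
This limit is negative unless $g_i(u)=0=\nabla g_i(u)\cdot v$.
In the latter case $2b_{i,t}/t^2\to\nabla g_i(u)\cdot\psi+a_i(v)<0$.
Thus, q.e.\ outside $N$, we have $\beta_t(x)=0$ for all sufficiently small $t$.

Put
\[
v_t:=\frac{u_t-u}t=v+\frac t2\psi+\frac{\beta_t}tY(u).
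\]
Clearly $v_t\to v$ uniformly.
The gradient of the last term vanishes a.e.\ on $\{\beta_t=0\}$.
So \eqref{eq:N}, \eqref{eq:beta} and dominated convergence give $\limsup\|v_t-v\|^2\le C\eps$.
In the same way, since $\xi\cdot v=0$,
\[
\limsup_{t\searrow0}\,-\frac2t\int_\Omega\xi\cdot v_t\,dm
\le-\int_{E'}\xi\cdot\psi\,dm+C\eps\le\int_\Omega\kappa(u,\xi;v)\,dm+C\eps.\qedhere
\]
\end{proof}

\section{Sensitivity and Second-Order Optimality Conditions}\label{sec:main}

We return to Assumption~\ref{ass:main}.
The following description of multipliers is essentially contained in \cite{W18}.
We include a proof, which allows $0\in\partial K$.

\begin{lemma}\label{lem:multiplier}
Let $\mu$ be normal to $\bK$ at $u$.
Then there are $m$ and $\xi$ as in Assumption~\ref{ass:two} such that
\begin{equation}\label{eq:rep}
(\mu,v)=\int_\Omega\xi\cdot v\,dm\quad\text{for all $v\in H$ with $v\in T_K(u)$ q.e.}
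\end{equation}
\end{lemma}
\begin{proof}
Let $B_r(o)\subset K$ and $\zeta\in C_c^\infty(\Omega,[0,1])$.
If $\varphi\in H$ and $|\varphi|\le r\zeta$, then $u+\zeta(o-u)+\varphi\in\bK$.
Hence $(\mu,\varphi)\le(\mu,\zeta(u-o))$.
So $\mu$ acts on test functions as a Radon measure $\xi m$ with $|\xi|=1$.
Testing with cut-off functions of small energy shows that $\xi m$ vanishes on compact sets of capacity zero.
Thus $m$ does not charge sets of capacity zero.

By mollification, the identity in \eqref{eq:rep} holds for all bounded $v\in H$ with compact support.
Take $v=\zeta\chi(u)(y-u)$, with $\chi\in C_c^\infty(\R^n,[0,1])$ and $y$ in a countable dense subset of $K$.
This gives $\xi\in N_K(u)$ $m$-a.e.
For a general $v$ as in \eqref{eq:rep}, the first part of the proof of Lemma~\ref{lem:localize} provides bounded, compactly supported functions $\theta_kv\to v$ with $0\le\theta_k\le1$.
Since $0\le-\xi\cdot\theta_kv\le-\xi\cdot v$, Fatou's lemma yields \eqref{eq:rep}.
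\end{proof}

\begin{theorem}\label{thm:mosco}
Suppose that $K$ has Lipschitz corners and that $P_K$ is directionally differentiable.
Let $\mu$ be normal to $\bK$ at $u$, and put
\[
Q(v):=\int_\Omega\kappa(u,\xi;v)\,dm\quad\text{for }v\in\bC,\qquad Q(v):=+\infty\quad\text{otherwise.}
\]
Then $Q_t$ converges to $Q$ in the sense of Mosco, that is:
\begin{enumerate}[label=(\alph*)]
\item if $t_k\searrow0$ and $v_k\rightharpoonup v$, then $\liminf Q_{t_k}(v_k)\ge Q(v)$;
\item for every $v\in H$ there are $v_t\to v$ with $\limsup Q_t(v_t)\le Q(v)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) we may assume that $Q_{t_k}(v_k)$ has a finite limit.
Then $(\mu,v)=0$, and $v_k\in T_K(u)$ q.e.
The last condition defines a closed convex subset of $H$, so it passes to $v$.
By \eqref{eq:rep}, $v\in\bC$.

The functions $z_k:=\min\{|v_k-v|,1\}$ tend weakly to $0$ in $H^1_0(\Omega)$.
For every subsequence, suitable convex combinations therefore tend to $0$ q.e., and hence in $L^1(E,m)$ for each compact $E\subset\Omega$.
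This forces $\int_Ez_k\,dm\to0$.
So a subsequence of $v_k$ converges to $v$ $m$-a.e.
Now (a) follows from \eqref{eq:rep}, \eqref{eq:pointwise} and Fatou's lemma.

For (b) we may assume $v\in\bC$.
The approximations in Lemma~\ref{lem:localize} satisfy $Q(\theta_kv)\le Q(v)$.
It remains to apply Proposition~\ref{prop:recovery} and a diagonal argument.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $P$ is directionally differentiable on $H$.
\item $P$ is weakly directionally differentiable on $H$.
\item $K$ has Lipschitz corners, and $P_K$ is directionally differentiable on $\R^n$.
\end{enumerate}
In this case, let $y\in H$, $u=Py$ and $\mu=y-u$.
Then $P'(y;v)$ is the unique solution of
\begin{equation}\label{eq:derivative}
\text{Minimize}\quad\|w-v\|^2+\int_\Omega\kappa(u,\xi;w)\,dm,\quad\text{where }w\in\bC .
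\end{equation}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Proposition~\ref{prop:necessity}.
Assume (iii).
As a Mosco limit of convex functions, $Q$ is convex.
The quotients $w_t$ in \eqref{eq:prox} are bounded.
Let $w$ be their weak limit along a sequence $t_k\searrow0$.
For every $w'\in H$, Theorem~\ref{thm:mosco} and \eqref{eq:prox} give
\[
\|w-v\|^2+Q(w)\le\limsup_{k\to\infty}\|w_{t_k}-v\|^2+Q(w)\le\|w'-v\|^2+Q(w').
\]
So $w$ is the unique solution of \eqref{eq:derivative}.
The choice $w'=w$ shows $\|w_{t_k}-v\|\to\|w-v\|$, and hence the convergence is strong.
\end{proof}

Notice that (iii) involves neither $\Omega$ nor $d$.
Its second condition does not follow from the first, as the planar example with $C^{1,1}$-boundary in \cite{ANV} shows.
It is, however, automatic for the sets commonly used in optimization.

\begin{corollary}\label{cor:classes}
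\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $K$ is semialgebraic, then $P$ is directionally differentiable if and only if $K$ has Lipschitz corners.
\item If $K$ is $C^2$-diffeomorphic to its tangent cone near each of its points, then $P$ is directionally differentiable if and only if all these cones are polyhedral.
\item If $K$ is a cone, then $P$ is directionally differentiable if and only if $K$ is polyhedral.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), the difference quotients of $P_K$ are bounded semialgebraic functions of $t$, so they converge.
In (b), $P_K$ is directionally differentiable by \cite{BCS,BS}, and Example~\ref{ex:poly} applies.
Statement (c) follows from $T_K(0)=K$ and (b).
\end{proof}

Recall that a continuous quadratic form on $H$ is a \emph{Legendre form} if it is weakly sequentially lower semicontinuous, and if every weak null sequence along which it tends to $0$ converges strongly.
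We say that $J$ \emph{grows quadratically} at $u$ if $J(w)\ge J(u)+c\|w-u\|^2$ for some $c>0$ and all feasible $w$ near $u$.
The standard argument, cf.\ \cite{BS,CW18}, now yields explicit no-gap conditions.

\begin{theorem}\label{thm:nogap}
Suppose that Theorem~\ref{thm:main}(iii) holds, that $J\in C^2(H)$, and that $\mu=-J'(u)$ is normal to $\bK$ at $u$.
If $u$ is a local minimizer of $J$ on $\bK$, then
\[
J''(u)[v,v]+\int_\Omega\kappa(u,\xi;v)\,dm\ge0\quad\text{for all }v\in\bC.
\]
If $J''(u)$ is a Legendre form, then $J$ grows quadratically at $u$ if and only if this inequality is strict for all $v\in\bC\setminus\{0\}$.
\end{theorem}
\begin{proof}
For bounded $v_t$ with $u+tv_t\in\bK$ we have
\begin{equation}\label{eq:taylor}
\frac2{t^2}\big(J(u+tv_t)-J(u)\big)=J''(u)[v_t,v_t]+Q_t(v_t)+o(1).
\end{equation}
Both necessity statements follow from Theorem~\ref{thm:mosco}(b).
If quadratic growth fails, there are $t_k\searrow0$ and unit vectors $v_k\rightharpoonup v$ along which \eqref{eq:taylor} has a non-positive upper limit.
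By Theorem~\ref{thm:mosco}(a) and the strict inequality, $v=0$.
Since $Q_t\ge0$, we get $J''(u)[v_k,v_k]\to0$.
Hence $v_k\to0$, which is a contradiction.
\end{proof}

No regularity of $u$, of the multiplier or of the contact set is assumed here, and neither is strict complementarity.

\section{Application to Manifold-Valued Constraints}\label{sec:manifold}

Let $\cN\subset\R^n$ be an embedded $C^\infty$-manifold, and let $\cK\subset\cN$ be a compact $C^\infty$-submanifold with corners of the same dimension.
Equality constraints are thus absorbed into $\cN$.
For $u_0\in H^1(\Omega,\R^n)$ and $J\in C^2(u_0+H)$ we consider
\begin{equation}\label{eq:manifold}
\begin{aligned}
\text{Minimize}\quad&J(u),\quad\text{where }u\in u_0+H\\
\text{subject to}\quad&u(x)\in\cK\ \text{ for almost all }x\in\Omega.
\end{aligned}
\end{equation}
For $d\ge2$ the feasible maps may be discontinuous, so the usual charts for manifolds of mappings are not available.

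Let $u$ be feasible and satisfy the KKT conditions
\[
-J'(u)v=\int_\Omega\xi\cdot v\,dm\quad\text{for all }v\in H,\qquad\xi\in T_\cK(u)^\circ\quad m\text{-a.e.}
\]
Here $\xi$ is bounded, and $m$ is a finite measure which vanishes on sets of capacity zero.
We assume that the map $H\to L^2(m)$ is compact.
This holds, for instance, if $d=1$ or if $m$ has a bounded density.
Define $\bC$ as in Section~\ref{sec:critical}, with $\cK$ in place of $K$.

For $q\in\cK$, let $S_q$ be an adapted linearizing map of $\cK\subset\R^n$.
This is a local $C^2$-diffeomorphism with $S_q(q)=0$ and $S_q'(q)=\mathrm{id}$ which takes $\cK$ onto $T_\cK(q)$ near $q$.
Integrating the curvature term of \cite{BHOS}, we define
\[
L''[v,v]:=J''(u)[v,v]+\int_\Omega\xi\cdot S_u''(u)[v,v]\,dm,\qquad v\in\bC.
\]

\begin{theorem}\label{thm:manifold}
The form $L''$ is well defined on $\bC$ and independent of the maps $S_q$.
If $u$ is a local minimizer of \eqref{eq:manifold}, then $L''\ge0$ on $\bC$.
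If $J''(u)$ is a Legendre form, then $J$ grows quadratically at $u$ if and only if $L''>0$ on $\bC\setminus\{0\}$.
\end{theorem}
\begin{proof}
Let $\pi$ be the nearest point projection onto $\cN$.
For small $\delta>0$, the set
\[
K:=\{q+z:q\in\cK,\ z\perp T_q\cN,\ |z|\le\delta\}
\]
satisfies Assumption~\ref{ass:two}(B), with the normal field $\hat\xi:=\pi'(u)\xi$.

Let $q\in\cK$, $\xi\in T_\cK(q)^\circ$ and $z\in T_\cK(q)\cap\xi^\perp$.
The curve $\gamma(t):=S_q^{-1}(tz)$, $t\ge0$, lies in $\cK$.
It satisfies $g_i\circ\gamma=0$ for every facet containing $z$, as well as $\pi\circ\gamma=\gamma$.
Differentiating both identities twice gives
\begin{equation}\label{eq:identify}
\kappa(q,\pi'(q)\xi;z)-\xi\cdot\pi''(q)[z,z]=-\xi\cdot\ddot\gamma(0)=\xi\cdot S_q''(q)[z,z].
\end{equation}
Hence the integrand in $L''$ is independent of $S_q$, measurable, and bounded by $C|v|^2$.

Let $v=\theta v_0$ be localized, with $v_0\in\bC$, and take $v_t$ from Proposition~\ref{prop:recovery}.
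Then $\pi(u+tv_t)=u+t\tilde v_t$ is feasible, where
\[
\tilde v_t=\int_0^1\pi'(u+stv_t)\,v_t\,ds\to v\quad\text{in }H.
\]
Moreover, $\tilde v_t=\pi'(u)v_t+\frac t2\pi''(u)[v,v]+o(t)$ uniformly.
Together with \eqref{eq:identify}, this yields
\[
\limsup_{t\searrow0}\frac2{t^2}\big(J(u+t\tilde v_t)-J(u)\big)\le L''[v,v].
\]
So local minimality implies $L''[v,v]\ge0$, and quadratic growth implies $L''[v,v]\ge2c\|v\|^2$.
These inequalities extend to $\bC$ by Lemma~\ref{lem:localize} and dominated convergence.

Now let $J''(u)$ be a Legendre form, let $L''>0$ on $\bC\setminus\{0\}$, and suppose that quadratic growth fails.
Then there are $t_k\searrow0$ and unit vectors $v_k\rightharpoonup v$ such that $u+t_kv_k$ is feasible and
\begin{equation}\label{eq:fail}
J''(u)[v_k,v_k]-\frac2{t_k}\int_\Omega\xi\cdot v_k\,dm\le o(1).
\end{equation}
We may assume that $v_k\to v$ a.e., $m$-a.e., and in $L^2(m)$.
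Covering $\cK$ by finitely many adapted charts, we find $\dist(p-q,T_\cK(q))\le C|p-q|^2$ for $p,q\in\cK$.
Therefore
\[
\dist(v_k,T_\cK(u))\le Cz_k\quad\text{q.e.,}\qquad\text{where }z_k:=\min\{t_k|v_k|^2,|v_k|\}\rightharpoonup0\text{ in }H^1_0(\Omega).
\]
Mazur's lemma, applied to $(v_k,z_k)$, shows that $v\in T_\cK(u)$ q.e.

The integrands $-2\xi\cdot v_k/t_k$ are bounded below by $-C|v_k|^2$.
Their lower limit is $+\infty$ where $\xi\cdot v<0$.
Elsewhere it is at least $\xi\cdot S_u''(u)[v,v]$, because $\xi\cdot S_u(u+t_kv_k)\le0$.
By Fatou's lemma and \eqref{eq:fail}, $v\in\bC$ and $L''[v,v]\le0$, so $v=0$.
Then \eqref{eq:fail} gives $J''(u)[v_k,v_k]\to0$, which contradicts $\|v_k\|=1$.
\end{proof}

\section{Conclusion and Outlook}

We have characterized the closed convex sets for which a pointwise constraint in $H^1_0$ has a directionally differentiable projection, or equivalently a second-order epi-derivative.
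In finite dimensions and in $L^2$, polyhedral corners are one convenient model among many.
In $H^1$ they are necessary.
Where they are present and the finite-dimensional curvature term exists, its integral against the multiplier is the exact curvature of the feasible set.
This gives second-order conditions at corners of infinite index without charts in the function space.

Some questions remain open.
We have treated the corners arising from pointwise constraints, and we do not propose a definition for abstract Banach manifolds.
Our counterexamples have smooth data when $K$ is a cone, but only data in $H^{-1}$ in general.
We do not know which additional sets become admissible if the loads are restricted to $L^2$.
Finally, problem~\eqref{eq:derivative} is a natural subproblem for SQP methods in function space.
For non-polyhedral cones, Proposition~\ref{prop:smooth} indicates that a convergence analysis will have to proceed without directional derivatives of the solution map.

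\end{document}
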